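\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\arraystretch}{1.4}

\title{Planarity and the choice of a distance\\ in solution-robust network optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\vspace{.2cm}
\begin{small}
\noindent\textbf{Abstract}
\vspace{.15cm}

In \textit{solution robustness}, a nominal solution is judged by how much it must change when a scenario occurs. The \textit{proactive problem} of Ales and Elloumi asks for an optimal nominal solution at minimum weighted distance from the feasible sets of a list of scenarios. They proved it NP-hard for integer flows under two distances, and asked which other problems or distances make it polynomial.

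We study this question for totally unimodular problems with uncertain bounds, and for all distances that depend only on the difference between two solutions. The distance may be tailored to the network and need not be a sum over the arcs. We prove that a network admits a convex distance for which the continuous relaxation is always exact if and only if it is planar. Assuming P${}\neq{}$NP, a class of networks closed under minors and 2-sums admits an efficiently computable distance for which the problem is polynomial if and only if all its networks are planar. Both results extend to totally unimodular matrices, with ``cographic'' in place of ``planar''.

On general networks, no efficiently computable distance allows even a constant-factor approximation, unless P${}={}$NP. In the hardness results, the number of scenarios is part of the input and the data are written in binary.
\vspace{.3cm}

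\noindent\textit{Keywords:} Solution robustness; Proactive problem; Planar networks; Total unimodularity; Complexity dichotomy.
\end{small}
\vspace{.3cm}
\hrule

\section{Introduction}

A transport plan that is run every day is costly to modify. When disruptions can be anticipated, it is therefore sensible to choose, among the optimal plans, one that needs only small repairs. Ales and Elloumi~\cite{AE} formalized this as the \textit{proactive problem}, in which the size of a repair, or \textit{solution cost}, is measured by a distance. They showed that proactive integer flow problems are $\NP$-hard for the $\ell_1$ distance $d_{val}$ and for a distance $d_{struct}$ between supports. They concluded by asking for other problems or distances that lead to polynomial proactive integer problems.

This question matters because the distance is chosen by the modeller. The network is given, but the inconvenience of a change can be measured in many ways, and a hardness result for one distance says nothing about the next. We therefore ask for which networks \textit{some} distance is tractable.

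The answer turns out to be governed by planarity. In a planar network, two flows can be compared by the area enclosed between them. For this distance, known techniques reduce the proactive problem to a linear program. Our contribution is the converse, proved for all distances that depend only on the difference of the two flows. On a non-planar network, every convex distance has an integrality gap. On a class that contains one non-planar graph and is closed under minors and 2-sums, every efficiently computable distance gives an $\NP$-hard problem.

A reduction that works for every distance cannot rely on a formula for the costs. Ours first solves a few reactive problems to find out which repairs the distance regards as cheapest, and builds its scenarios from the answers. Each answer lets us tie the nominal flows on two edges to each other. In a non-planar network, these ties can always be combined so as to make a flow of $0$ or $2$ units preferable to a flow of $1$ unit.

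Section~\ref{sec:model} defines the problems and the distances, and reviews earlier work. Section~\ref{sec:one} presents the polynomial case and characterizes the matrices that admit an exact relaxation. Section~\ref{sec:classes} proves the complexity dichotomy and the inapproximability on general networks.

\section{Proactive solutions for an arbitrary distance}
\label{sec:model}

\subsection{Proactive and reactive problems}

Let $A$ be a totally unimodular matrix with column set $E$ and let $b$ be an integer vector. The \textit{nominal problem} minimizes $c^\top x$ over
\[
X=\{x\in\mathbb Z^E : Ax=b,\ \ell\le x\le u\},
\]
and is assumed to have a finite optimal value $c^*$. A \textit{scenario} $\xi_i\in\mathcal S$ replaces the bounds by $\ell^i,u^i$. It has a non-empty feasible set $X_i$ and a rational weight $w_i>0$. The \textit{proactive problem} is
\[
P^p\left\{
\begin{array}{ll}
\min & \sum_{\xi_i\in\mathcal S} w_i\,d(x^p,x^i)\\
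\mbox{s.t.} & x^p\in X,\quad c^\top x^p=c^*,\\
& x^i\in X_i\qquad \xi_i\in\mathcal S.
\end{array}\right.
\]
The \textit{reactive problem} is the special case in which $X$ is a single point and there is one scenario. An algorithm for $P^p$ returns $x^p$ and all the $x^i$.

Bounds are integers or $\pm\infty$, and a bound that we do not mention is infinite. Section~\ref{sec:demands} returns to non-negative flows with finite capacities.

For a \textit{network}, $A$ is the incidence matrix of an oriented multigraph $G$. We write $x(v,v')=-x(v',v)$ for the flow from $v$ to $v'$ on an edge $vv'$. A \textit{signed variable} is a variable or its negative. In a network, it is an edge together with a direction.

\subsection{Defining solution costs with any distance}

Two solutions differ by an element of the lattice $\Lambda=\ker A\cap\mathbb Z^E$. For a network, $\Lambda$ is the set of integer circulations.

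\begin{definition}
\label{def:dist}
A \emph{distance} for $A$ is a function $d(x,y)=g(x-y)$, where $g:\Lambda\to\mathbb R$ satisfies $g(0)=0$ and $g(z)=g(-z)\ge1$ for $z\neq0$, and takes finitely many values below any threshold. It is \emph{convex} if $g$ is given as the restriction of a convex function on $\ker A$ that is positive outside $0$.
\end{definition}

The bound $g\geq 1$ is a choice of scale, and the finiteness condition ensures that minima are attained. We do not need the triangle inequality. After scaling, the definition covers every norm, every positive definite quadratic form, and the number of modified variables. It does not cover $d_{struct}$, which is not a function of $x-y$ and for which the reactive problem is already $\NP$-hard~\cite{AE}.

\begin{definition}
A family of distances, one for each matrix of a class, is \emph{efficiently computable} if an integer $\gamma(z)$ with $g(z)\le\gamma(z)\le2g(z)$ can be computed from $A$ and $z$ in polynomial time.
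\end{definition}

No relation is assumed between the distances of different matrices. The distance may not depend on the remaining data of the instance.

A matrix $A$ is \textit{cographic} if its column matroid is cographic. We use the following classical facts~\cite{Oxley,Schrijver,Tutte}.
\begin{itemize}
\item[(F1)] If two totally unimodular matrices have the same column matroid, their kernels are equal up to changing the signs of some variables.
\item[(F2)] A totally unimodular matrix is cographic if and only if its column matroid has no minor $M(K_5)$ or $M(K_{3,3})$. The incidence matrix of $G$ is cographic if and only if $G$ is planar, that is, has no minor $K_5$ or $K_{3,3}$.
\item[(F3)] If $A$ is cographic, one can find in polynomial time a connected digraph $(F,E)$ such that $\ker A$ consists of the vectors $\partial\pi$ with $\pi\in\mathbb R^F$, where $(\partial\pi)_e=\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)}$.
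\end{itemize}

\begin{definition}
For a cographic matrix, fix a digraph as in \emph{(F3)} and a root in $F$. The \emph{distance in potentials} is $d_{pot}(x,y)=\sum_{v\in F}|\pi_v|$, where $\pi$ is the unique vector that vanishes at the root and satisfies $\partial\pi=x-y$.
\end{definition}

This distance comes from a norm and is efficiently computable. For a plane network, we may take for $F$ the set of faces, rooted at the outer face. If a unit of flow is moved from one route to an internally disjoint route, then $d_{pot}$ counts the faces enclosed between the two.

\subsection{Literature review on the choice of the distance}

The proactive problem belongs to recoverable robustness~\cite{LLMS} and is close to recovery-to-optimality~\cite{GS}. Apart from~\cite{AE}, hardness is known for several particular ways of coupling flows or matchings. Multistage perfect matching with a cost per exchanged edge is hard to approximate~\cite{GTW}, even within $n^{1-\varepsilon}$ for two stages and bipartite graphs~\cite{BELP}. Requiring the scenario flows to agree on given arcs leads to an $\NP$-hard problem on series-parallel networks~\cite{BKS}. Gr\"une and Wulf~\cite{GW} develop a hardness framework for set distances that are invariant under relabelling, but their nominal problems are already $\NP$-hard. We know of no earlier hardness result for flows that holds for every distance.

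On the positive side, stability objectives combine well with difference constraints. This is used by Herroelen and Leus for project schedules~\cite{HL}, and by Bampis, Escoffier and Kononov for multistage minimum cut and other monotone problems~\cite{BEK}. The description of planar flows by face potentials is also classical~\cite{Hassin,KNK}. Theorem~\ref{thm:poly} below simply combines these two ideas. Kong, Schaefer and Ahmed~\cite{KSA} study when a given stochastic program is totally unimodular, and Danilov and Koshevoy~\cite{DK} relate unimodular systems to integrality under sums and intersections. In our setting the function that couples the stages is not given, and it need not be polyhedral.

The last steps of our two reductions are standard. One encodes \textsc{Subset Sum} by flows that take only two values, in the spirit of~\cite{Sahni}. The other encodes \textsc{Set Cover} by routes that share a charge, as for labelled paths~\cite{HMS}. The new work consists in producing these two effects from an arbitrary distance.

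\section{Solution robustness for a given network or matrix}
\label{sec:one}

A convex distance is \textit{exact} for $A$ if, in every instance of $P^p$ with matrix $A$, dropping the integrality constraints leaves the optimal value unchanged. This section determines the matrices for which an exact distance exists.

\subsection{Complexity of the proactive problem with distance $d_{pot}$}

\begin{theorem}
\label{thm:poly}
For cographic matrices, and in particular for planar networks, $d_{pot}$ is exact and $P^p$ with distance $d_{pot}$ is polynomial.
\end{theorem}

\begin{proof}
Compute an integer optimal solution $\bar x$ of the nominal linear program and an optimal dual solution. By complementary slackness, the optimal nominal solutions are obtained by fixing each variable with a non-zero reduced cost to its value in $\bar x$. Let $\ell^0,u^0$ be the resulting bounds. Write $x^p=\bar x+\partial\pi^0$ and $x^i=\bar x+\partial\pi^i$, with all potentials equal to $0$ at the root. A solution is integer exactly when its potential is. The relaxation of $P^p$ becomes
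\[
\begin{array}{lll}
\min & \sum_{i\geq1} w_i\sum_{v\in F}(\eta^{i,+}_v+\eta^{i,-}_v)\\
\mbox{s.t.} & \ell^i-\bar x\le\partial\pi^i\le u^i-\bar x & i=0,\dots,|\mathcal S|,\\
& \pi^i-\pi^0=\eta^{i,+}-\eta^{i,-},\quad \eta^{i,+},\eta^{i,-}\ge0 & i=1,\dots,|\mathcal S|.
\end{array}
\]
On the variables $\pi$, each row has at most one coefficient $1$ and one coefficient $-1$. The columns of the variables $\eta$ are signed unit vectors. The matrix is thus totally unimodular, and an integer optimum is found in polynomial time.
\end{proof}

The choice of the distance is essential here, since $d_{val}$ is hard even on networks with two nodes. Take parallel arcs $0,1,\dots,n$, with $b=0$, $c=0$ and nominal bounds $0\le x_i\le1$ for $i\ge1$. The scenario $y_i\le0$, $y_j\ge1$ costs $0$ if $(x_i,x_j)=(0,1)$ and $2$ otherwise. Two such scenarios per edge of a graph encode \textsc{Max-Cut}.

\subsection{Enforcing rules with any distance}

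All the instances constructed from now on have $b=0$ and $c=0$, except in Section~\ref{sec:demands}. Their feasible sets are thus subsets of $\Lambda$, and every nominal solution is optimal.

Let $e$ be a signed variable, $a$ a positive integer and $D\subseteq E$. A \textit{cheapest $(e,a,D)$-repair} is a minimizer of $g$ over $\{z\in\Lambda: z_e=a,\ z_D=0\}$. Finding one is a reactive problem with nominal solution $0$. If $z$ is such a repair, then $-z$ is one for the opposite of $e$.

\begin{definition}
Let $e,e'$ be signed copies of two distinct variables and let $a,a'$ be positive integers. A solution $x$ \emph{obeys the rule} $(e,a)\to(e',a')$ if
\[
(x_e,x_{e'})\in\{(0,0),(a,a')\}.
\]
The rule is \emph{supported} by a cheapest $(e,a,D)$-repair $z$ if $z_{e'}\ge a'$. Its \emph{premise} is then the condition that $x_e\in\{0,a\}$, $0\le x_{e'}\le a'$ and $x_D=0$.
\end{definition}

\begin{lemma}
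\label{lem:rule}
For a rule supported by $z$, consider the two scenarios
\[
Y^-=\{y\in\Lambda: y_e=0,\ y_D=0,\ y_{e'}\le0\},\qquad
Y^+=\{y\in\Lambda: y_e=a,\ y_D=0,\ y_{e'}\ge a'\}.
\]
Let $x\in\Lambda$ satisfy the premise. The sum of the distances from $x$ to $Y^-$ and to $Y^+$ equals $g(z)$ if $x$ obeys the rule, and is at least $g(z)+1$ otherwise.
\end{lemma}

\begin{proof}
The scenarios are non-empty because $0\in Y^-$ and $z\in Y^+$.

Suppose that $x_e=0$. For every $y\in Y^+$, the vector $y-x$ equals $a$ on $e$ and $0$ on $D$, so it costs at least $g(z)$. Since $x_{e'}\ge0$, we have $x+z\in Y^+$. The distance to $Y^+$ is therefore exactly $g(z)$. The distance to $Y^-$ is $0$ if $x_{e'}=0$ and at least $1$ otherwise.

Suppose that $x_e=a$. For every $y\in Y^-$, the vector $x-y$ costs at least $g(z)$ for the same reason. Since $x_{e'}\le a'\le z_{e'}$, we have $x-z\in Y^-$. The distance to $Y^-$ is therefore exactly $g(z)$. The distance to $Y^+$ is $0$ if $x_{e'}=a'$ and at least $1$ otherwise.
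\end{proof}

A list of supported rules is \textit{valid} for $X$ if, for every $j$, each $x\in X$ that obeys the first $j-1$ rules satisfies the premise of rule $j$.

\begin{lemma}
\label{lem:list}
Consider a valid list of rules supported by $z^1,z^2,\dots$, and integers $\gamma_j\ge g(z^j)$. Give both scenarios of rule $j$ the weight $W_j=\prod_{i>j}(1+\gamma_i)$. If some $x\in X$ obeys all the rules, then the optimal proactive solutions $x^p$ are exactly the elements of $X$ that obey all the rules.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rule}, a solution that obeys all the rules costs $\sum_iW_i\,g(z^i)$. A solution whose first broken rule is $j$ costs at least $\sum_{i\le j}W_i\,g(z^i)+W_j$. This is larger, because $W_j=1+\sum_{i>j}W_i\gamma_i$.
\end{proof}

\subsection{Existence of an exact distance}

\begin{theorem}
\label{thm:exact}
A totally unimodular matrix admits an exact convex distance if and only if it is cographic. In particular, a network admits one if and only if it is planar.
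\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:poly}. Suppose that $A$ is not cographic and fix a convex distance. By (F2), we obtain $M(H)$ with $H\in\{K_{3,3},K_5\}$ by deleting a set $D$ of columns and contracting another set. By (F1) and total unimodularity, after changing signs, restriction to the edges of $H$ maps $\{z\in\Lambda:z_D=0\}$ onto the integer circulations of $H$. All repairs below are taken with this set $D$.

\vspace{.3cm}
\noindent\textbf{Construction of the rules}

We choose one or two supported rules, a set of \textit{kept} edges of $H$ and a directed edge $h$. The nominal bounds fix to $0$ the set $D$ and the edges of $H$ that are not kept. They restrict to $[0,1]$ the directed edges that occur in the rules, so the list is valid.

\smallskip
\textit{Case 1: $H=K_{3,3}$}, with sides $\{s,s_1,s_2\}$ and $\{t,t_1,t_2\}$. Let $z$ be a cheapest repair with $z(t,s)=1$. Conservation gives $\sum_{i,j}z(t_i,s_j)=1$, so we may assume that $z(t_1,s_1)\ge1$. Use the rule $((t,s),1)\to((t_1,s_1),1)$, and keep the edges of the cycles
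\[
t\to s\to t_2\to s_1\to t\qquad\mbox{and}\qquad t\to s_2\to t_1\to s_1\to t.
\]
For $h=(s_1,t)$, every nominal solution satisfies $x_h=x(t,s)+x(t_1,s_1)$.

\smallskip
For $H=K_5$, choose for each edge $e$ a direction and a cheapest $(e,1,D)$-repair $z^e$. We use $-z^e$ for the other direction. The vertices are named $0,\dots,4$ as convenient.

\smallskip
\textit{Case 2: some $z^e$ is non-zero on an edge disjoint from $e$.} We may assume that $e=(1,2)$ and $z^e(3,4)\ge1$. Use the rule $((1,2),1)\to((3,4),1)$, and keep the edges of the cycles $1\to2\to3\to1$ and $2\to3\to4\to2$. For $h=(2,3)$, every nominal solution satisfies $x_h=x(1,2)+x(3,4)$.

\smallskip
\textit{Case 3: every $z^e$ vanishes on the edges disjoint from $e$.} On $H$, the vector $z^e$ is then an integer combination of the three directed triangles through $e$, with coefficients summing to $1$. Choose a triangle $T(e)$ with a positive coefficient. If $T(e')=T(e)$ held, as undirected triangles, for every $e$ and every edge $e'$ of $T(e)$, these triangles would partition the ten edges of $K_5$. This is impossible, since $3$ does not divide $10$. We may therefore name the vertices so that $T(01)=012$ and $T(02)=023$. The rules
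\[
((0,1),1)\to((2,0),1)\qquad\mbox{and}\qquad((2,0),1)\to((0,3),1)
\]
are then supported. Keep the four edges at vertex $0$ and the edges $13$, $32$ and $24$. The values $x(0,1)$, $x(2,0)$ and $x(0,3)$ can be chosen freely and determine the circulation on $H$. For $h=(3,2)$, we have $x_h=x(0,1)+x(0,3)$.

\vspace{.3cm}
\noindent\textbf{Obtaining an integrality gap}

In all three cases, the nominal solutions that obey the rules have $x_h\in\{0,2\}$, and both values occur. By Lemma~\ref{lem:list}, they are exactly the optimal solutions of a proactive instance. Let $V$ be its value. Average an optimal solution with $x_h=0$ and one with $x_h=2$, together with their scenario solutions. By convexity, this gives a solution of the relaxation with $x_h=1$ and cost at most $V$.

Now add the nominal bound $x_h=1$. The nominal polyhedron is non-empty, so it contains integer points by total unimodularity. Each of them breaks a rule and costs at least $V+1$, by the proof of Lemma~\ref{lem:list}. The distance is therefore not exact.
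\end{proof}

\section{Solution robustness for classes of networks}
\label{sec:classes}

An integrality gap does not exclude a polynomial algorithm. We now fix a class $\mathcal G$ of multigraphs and a family $d$ of distances, and consider the following problem.

\vspace{.3cm}
\noindent\fbox{\parbox{0.97\textwidth}{\textsc{Proactive Flow Problem} $PF(\mathcal G,d)$\\
\begin{tabular}{p{0.08\textwidth}p{0.82\textwidth}}
Input: & A network whose underlying graph is in $\mathcal G$, its nominal data, and a list of weighted scenarios.\\
Output: & An optimal solution of $P^p$ for the distance of this network.
\end{tabular}}}
\vspace{.3cm}

Our reductions call an algorithm for this problem several times. By ``$\NP$-hard'' we accordingly mean that a polynomial algorithm would imply $\PP=\NP$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
\textbf{Class} & \textbf{Distance} & \textbf{Complexity}\\\hline
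Planar & $d_{pot}$ & Polynomial (Theorem~\ref{thm:poly})\\
Closed, with a non-planar member & any & $\NP$-hard (Theorem~\ref{thm:dich})\\
All graphs & any & No constant ratio (Theorem~\ref{thm:apx})\\\hline
\end{tabular}
\caption{Complexity of $PF(\mathcal G,d)$ for efficiently computable distances, assuming $\PP\neq\NP$. ``Closed'' means closed under minors and 2-sums.}
\label{tab}
\end{table}

\subsection{Complexity on classes closed under minors and 2-sums}

A \textit{2-sum} of two graphs replaces an edge of the first by a copy of the second with one edge removed, the ends of the two edges being identified in pairs. Closure under 2-sums thus allows an arc to be refined into a subnetwork of the same kind. Planar graphs, graphs of treewidth at most $k$, and graphs excluding a given 3-connected minor all form classes closed under minors and 2-sums.

\begin{theorem}
\label{thm:dich}
Let $\mathcal G$ be closed under minors and 2-sums. If all its graphs are planar, then $PF(\mathcal G,d_{pot})$ is polynomial. Otherwise, $PF(\mathcal G,d)$ is $\NP$-hard for every efficiently computable family of distances $d$.
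\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:poly}. For the second, $\mathcal G$ contains a graph $H\in\{K_{3,3},K_5\}$. Assume that $PF(\mathcal G,d)$ has a polynomial algorithm. Cheapest repairs can then be computed in polynomial time. We use this to solve an instance $I_{SS}$ of \textsc{Subset Sum}, which asks whether some subset of given positive integers $\alpha_1,\dots,\alpha_n$ has sum $\beta$.

The plan is to build, for each $\alpha_i$, a subnetwork whose flow is restricted to two values that differ by $\alpha_i$. The edge $h$ of Theorem~\ref{thm:exact} cannot be used directly. Its position depends on the distance, and the distance is only known once the whole network is fixed. We therefore use levels with a fixed input and a fixed output.

\vspace{.3cm}
\noindent\textbf{Construction of the network}

Fix an edge $st$ of $H$. A \textit{branch} is a copy of $H-st$ together with an edge $r$ from $t$ to a new vertex. It goes from $s$ to this new vertex, and $r$ carries all the flow through it.

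We define two-terminal networks $N_0,N_1,\dots$ Each has an \textit{output edge} that carries all the flow through it. The network $N_0$ is a single edge. The network $N_{l+1}$ has terminals $p_2$ and $p'$, and consists of:
\begin{itemize}
\item a copy of $N_l$ between two vertices $v$ and $o$;
\item a branch $B_1$ from $o$ to a vertex $p_1$, and a branch $B_2$ from $o$ to $p_2$;
\item the edges $vp_1$ and $vp_2$, and the output edge $p_1p'$.
\end{itemize}
The edges added to $N_l$ form a \textit{level}. Its \textit{input edge} is the output edge of $N_l$.

For each $i$, start from $a=1$ and repeatedly replace $a$ by $\min(\alpha_i,a+\lceil a/24\rceil)$. This reaches $\alpha_i$ after $l_i=O(\log\alpha_i)$ steps. The graph $G$ consists of two poles joined in parallel by $N_{l_1},\dots,N_{l_n}$ and by one more edge $e_0$. It has polynomial size.

The graph $G$ belongs to $\mathcal G$. Indeed, $K_4$, the triangle and the graph with three parallel edges are minors of $H$. Subdividing and doubling an edge are 2-sums with the last two. A level is obtained from the $K_4$ on $o,v,p_1,p_2$ by subdivisions and by 2-sums with $H$, and it is attached to the rest of $G$ by 2-sums.

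Orient $G$ arbitrarily and let $g$ define its distance. All repairs below are computed in the whole network $G$.

\vspace{.3cm}
\noindent\textbf{Reversing the flow in a branch}

Consider a level whose directed input edge $e$ is restricted to $x_e=\sigma a$ with $\sigma\in\{0,1\}$. We assume that this flow goes from $v$ to $o$. Otherwise we reverse all directions below, which is possible since $g$ is even. Let $\delta$ be an integer with $1\le\delta\le\lceil a/24\rceil$. Put $m=\lceil a/8\rceil$, so that $\delta\le\lceil m/3\rceil\le m$.

We show that at most two supported rules force one of the two branches to carry $\sigma\delta$ units \textit{towards} $o$. In this branch, the nominal bounds keep $r$ and the edges listed below, and fix the others to $0$. For each rule with right-hand side $(e',a')$, they also impose $0\le x_{e'}\le a'$.

\smallskip
\textit{The case $H=K_{3,3}$.} Name the vertices as in the proof of Theorem~\ref{thm:exact}. Let $z$ be a cheapest $(e,a,\emptyset)$-repair. By conservation at $o$, one branch carries at least $a/2$ units of $z$ away from $o$. In this branch $\sum_{i,j}z(t_i,s_j)\ge a/2$, so we may assume that $z(t_1,s_1)\ge m$. Keep the path
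\[
t\to s_2\to t_1\to s_1\to t_2\to s
\]
and use the rule $(e,a)\to((t_1,s_1),\delta)$. The path then carries $\sigma\delta$ units towards $s=o$.

\smallskip
\textit{The case $H=K_5$.} In a branch, $i,j,k$ denote the three vertices of $H$ other than $s$ and $t$, in some order. In both branches and for each such vertex $j$, compute a cheapest $((s,j),m,\{jt\})$-repair $z^j$. It exists because of the triangle $sji$. Counting the flow through the branch gives
\[
z^j_r+z^j(i,s)+z^j(k,s)=m,
\]
so one of the three terms is at least $\delta$. Call $j$ \textit{forward} if $z^j_r\ge\delta$. In each branch that has a forward vertex, choose one such vertex $j$ and put the edge $jt$ in a set $D$.

Each branch can still be crossed without using $D$, so there is a cheapest $(e,a,D)$-repair $z$. Consider a branch that carries at least $a/2$ units of $z$ away from $o$.

\begin{enumerate}
\item Suppose that this branch has no forward vertex. Some $j$ satisfies $z(s,j)\ge a/6$, and hence $z(s,j)\ge m$. Since $j$ is not forward, we may assume that $z^j(i,s)\ge\delta$. Keep the cycle $s\to j\to k\to s$ and the path $t\to i\to s$. Use the rules
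\[
(e,a)\to((s,j),m)\qquad\mbox{and}\qquad((s,j),m)\to((i,s),\delta),
\]
supported by $z$ and by $z^j$.

\item Suppose that this branch contains an edge $jt\in D$. By conservation at $j$, the flow of $z$ through the branch is $z(s,i)+z(s,k)+z(j,i)+z(j,k)$. One of these four terms is at least $m$. After possibly exchanging $i$ and $k$, there are two subcases.
\begin{enumerate}
\item If $z(j,i)\ge m$, keep the path $t\to k\to j\to i\to s$. Use the rule $(e,a)\to((j,i),\delta)$, supported by $z$.
\item If $z(s,i)\ge m$, keep the cycle $s\to i\to j\to s$ and the path $t\to k\to s$. Let $\bar r$ be $r$ with the opposite direction. Use the rules
\[
(e,a)\to((s,i),m)\qquad\mbox{and}\qquad((j,s),m)\to(\bar r,\delta).
\]
The first is supported by $z$. The second is supported by $-z^j$, because $j$ is forward.
\end{enumerate}
\end{enumerate}

The edge $jt$ is never kept. When a cycle is kept, it meets the path only at $s$, so all its edges carry the same flow. The first rule sets this flow to $\sigma m$, which gives the premise of the second rule. In every case the rules hold exactly when the path carries $\sigma\delta$ units towards $o$ and the cycle, if any, carries $\sigma m$ units.

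\vspace{.3cm}
\noindent\textbf{Amplifying the flow in a level}

Let $B_\lambda$ be the branch just treated and $B_\mu$ the other one. In $B_\mu$, keep a single path that avoids $D$ and fix the other edges to $0$. (For $K_{3,3}$, take $D=\emptyset$.) The nominal bounds now imply $x_D=0$, so the premise of the first rule holds. Fix also the edge $vp_\mu$ to $0$, and give the bounds $\pm(a+\delta)$ to all edges of the level that have none yet.

When the rules hold, the vertex $o$ receives $\sigma a$ units from $v$ and $\sigma\delta$ units from $B_\lambda$. Conservation forces $\sigma(a+\delta)$ units from $o$ to $p_\mu$, and $\sigma a$ units from $p_\lambda$ to $v$. The output edge thus carries $\sigma(a+\delta)$ units, from $p'$ to $p_1$ if $\lambda=1$ and from $p_1$ to $p'$ if $\lambda=2$. For both values of $\sigma$, these flows respect the bounds of the level.

\vspace{.3cm}
\noindent\textbf{Solving $I_{SS}$ from a proactive solution}

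In each $N_{l_i}$, give the innermost edge the bounds $[0,1]$. Apply the construction to the successive levels, with the increments $\delta$ that defined $l_i$. Listed in this order, the rules form a valid list, because the rules of the earlier levels restrict each input edge to its two values. Under the bounds and the rules, the flow through $N_{l_i}$ from the first pole to the second takes exactly the values $0$ and $\varepsilon_i\alpha_i$, for a known sign $\varepsilon_i$.

Fix the flow on $e_0$ from the second pole to the first to $\beta-\sum_{i:\,\varepsilon_i=-1}\alpha_i$. Some nominal solution then obeys all the rules if and only if $I_{SS}$ is a yes-instance.

If the nominal feasible set is empty, we answer no. Otherwise we form the scenarios of Lemma~\ref{lem:list}, taking for each $\gamma_j$ the value of $\gamma$ on the supporting repair. We have solved polynomially many reactive problems, each with finite bounds at most $\max_i\alpha_i$ in absolute value. The repairs, the numbers $\gamma_j$ and the weights therefore have polynomial size. By Lemma~\ref{lem:list}, the solution $x^p$ returned by the algorithm obeys all the rules if and only if $I_{SS}$ is a yes-instance.
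\end{proof}

For example, a tractable distance exists for treewidth $2$ but, unless $\PP=\NP$, not for treewidth $3$, nor for the graphs without a $K_5$ minor, nor for those without a $K_{3,3}$ minor.

Closure under 2-sums cannot simply be dropped. On the minors of one fixed graph, the problem with $d_{val}$ needs only boundedly many integer variables, namely $x^p$, and Lenstra's algorithm~\cite{Lenstra} applies.

\begin{corollary}
Let $\mathcal M$ be a class of regular matroids closed under minors and 2-sums, and consider $P^p$ on the totally unimodular matrices whose column matroid is in $\mathcal M$. If all of them are cographic, the problem is polynomial for $d_{pot}$. Otherwise, it is $\NP$-hard for every efficiently computable family of distances.
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:poly}. In the second, $\mathcal M$ contains $M(K_5)$ or $M(K_{3,3})$ by (F2). Minors and 2-sums of graphs give minors and 2-sums of their matroids. Hence $\mathcal M$ contains $M(G)$ for each graph $G$ constructed above.
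\end{proof}

\subsection{Approximation on general networks}

The previous reduction uses large flows and rules out only exact algorithms. On general networks, unit nominal flows suffice and approximation is also hard.

\begin{theorem}
\label{thm:apx}
Let $\mathcal G$ be the class of all graphs and let $d$ be any efficiently computable family of distances. Unless $\PP=\NP$, $PF(\mathcal G,d)$ has no polynomial $\rho$-approximation algorithm for any constant $\rho$. This holds even if all finite bounds belong to $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Assume that such an algorithm exists. Trevisan~\cite{Trevisan} proved that \textsc{Set Cover} with sets of size at most $q$ is $\NP$-hard to approximate within $\ln q-O(\ln\ln q)$. Fix $q$ so that the ratio $2\rho^2$ is $\NP$-hard, and let $I_{SC}$ be an instance with sets of size at most $q$.

\vspace{.3cm}
\noindent\textbf{Construction of the network}

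There are graphs of arbitrarily large girth and average degree (Erd\H os), and every graph of average degree at least $4k$ has a $k$-connected subgraph (Mader); see~\cite{Diestel}. We can thus fix a $20q$-connected graph $Q$ of girth at least $2q(2q+1)$. Its size is constant.

Every $10k$-connected graph is \textit{$k$-linked}~\cite{TW}: any $k$ pairs formed from $2k$ distinct vertices can be joined by $k$ vertex-disjoint paths. So $Q$ is $2q$-linked. Distances along a shortest cycle of $Q$ are distances in $Q$. We can therefore choose on such a cycle \textit{terminals} $s_1,t_1,\dots,s_q,t_q$ at pairwise distance at least $2q+1$ in $Q$.

The network contains:
\begin{itemize}
\item for each element $v$, two vertices $v^+,v^-$ and an edge from $v^-$ to $v^+$;
\item for each set $S=\{v_1,\dots,v_{|S|}\}$, a copy $Q_S$ of $Q$, with edges $v_j^+s_j$ and $t_jv_j^-$ for $j\le|S|$.
\end{itemize}

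\noindent\textbf{Construction of the scenarios}

Let $\lambda_S$ be the least value of $g$ on the integer circulations that are non-zero on some edge of $Q_S$. For each edge $e$ of $Q_S$, run the algorithm on the reactive problem with nominal solution $0$ and scenario $y_e\ge1$. Since $g$ is even, the least of the optimal values of these problems is $\lambda_S$. Among the answers, let $z^S$ minimize $\gamma$, and put $\mu_S=\gamma(z^S)$. Then
\begin{equation}
\label{eq:mu}
g(z^S)\le\mu_S\le2\rho\lambda_S.
\end{equation}

Inside $Q_S$, the flow $z^S$ is conserved at every vertex that is not a terminal. The directed edges of $Q_S$ on which it is positive therefore contain a directed cycle, or a directed path between two distinct terminals. By the girth of $Q$ and the spacing of the terminals, they contain a directed path on $2q$ non-terminal vertices. Taking every other edge of this path, we obtain vertex-disjoint directed edges $e_1,\dots,e_q$ with $z^S_{e_j}\ge1$.

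Link each $s_j$ to the tail of $e_j$, and the head of each $e_j$ to $t_j$. This gives vertex-disjoint paths $P_j$ from $s_j$ to $t_j$, where $P_j$ uses $e_j$ in its direction. They are found by exhaustive search.

The nominal bounds fix each edge $(v^-,v^+)$ to $1$. For each $S$ and $j\le|S|$, they restrict to $[0,1]$ the edges of the route from $v_j^+$ to $v_j^-$ through $P_j$. They fix all other edges to $0$. As the routes are internally disjoint, the nominal solutions correspond to the assignments of each element to a set that contains it.

There is one scenario for each set $S$. It has weight $1/\mu_S$ and imposes $y_{e_j}\le0$ in $Q_S$ for all $j\le|S|$.

\vspace{.3cm}
\noindent\textbf{Solving $I_{SC}$ from a proactive solution}

Let $x$ be a nominal solution. If it assigns no element to $S$, then it is feasible for the scenario of $S$, at cost $0$. Suppose that it assigns at least one element to $S$. Every solution of the scenario then differs from $x$ on $Q_S$, so it has weighted cost at least $\lambda_S/\mu_S\ge1/(2\rho)$ by~\eqref{eq:mu}. On the other hand, $x-z^S$ is feasible for the scenario, however many elements are assigned to $S$. Its weighted cost is at most $1$.

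Let $K$ be the size of a minimum cover. The proactive optimum is at most $K$, so the algorithm returns a solution of cost at most $\rho K$. The sets used by this solution form a cover of size at most $2\rho^2K$. This implies $\PP=\NP$.
\end{proof}

\subsection{The min-cost flow problem with uncertain arc demands}
\label{sec:demands}

In the min-cost flow model of~\cite{AE}, flows are non-negative, capacities are finite and certain, and only the lower bounds (the arc demands) depend on the scenario. Our hardness results carry over under a growth condition that all $\ell_p$ norms satisfy.

\begin{property}
If the distances also satisfy $g(z)\ge\|z\|_\infty$, then the $\NP$-hardness of Theorem~\ref{thm:dich} and the constant-factor inapproximability of Theorem~\ref{thm:apx} hold in this model, with data written in binary.
\end{property}

\begin{proof}
Replace each arc $e$ of the constructed network $G$ by two arcs directed from its ends to a new middle vertex. The resulting network $G'$ is in the class, and its circulations correspond to those of $G$. We run the reductions with the distance of $G'$.

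In every instance that they submit, the nominal bounds are finite. By total unimodularity, each scenario has a solution $y^0$ of polynomial size. A scenario solution $y$ closest to a nominal solution $x$ satisfies $\|y-x\|_\infty\le g(y-x)\le\gamma(y^0-x)$. We can thus replace all infinite bounds by $\pm M$, for a large enough integer $M$ of polynomial size, without changing the cost of any nominal solution.

Represent the value $x_e$ by the flows $M+x_e$ and $M-x_e$ on the arcs that leave the tail and the head of $e$. Give each middle vertex the demand $2M$, each original vertex $v$ the supply $M\deg(v)$, and each arc the capacity $2M$. The bounds $\ell_e\le x_e\le u_e$ then become the non-negative arc demands $M+\ell_e$ and $M-u_e$. Differences between solutions are preserved, and so are all solution costs.
\end{proof}

\section*{Conclusion}

We have determined how much can be gained by choosing the distance of a proactive problem, among distances that depend only on the change made to the solution. For planar networks and cographic matrices, a suitable norm turns the problem into a linear program. For every other totally unimodular matrix, no convex distance makes the relaxation exact. On classes closed under minors and 2-sums, the same boundary separates the existence of a tractable distance from $\NP$-hardness for all efficiently computable distances.

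Several questions remain open. Our hardness proofs use a growing number of scenarios, and we do not know whether a bounded number suffices for every norm. We have not classified the minor-closed classes that are not closed under 2-sums, such as the graphs embeddable in the torus. Finally, our arguments use translation invariance, and distances that also depend on the nominal solution itself would require other ideas.

\end{document}
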